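# A Short Proof and a Correction for Adaptive Navigation Subject to 2nd-order Uncertain Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Verginis and Dimarogonas that their adaptive controller steers a robot with unknown mass and friction safely to its goal in a sphere world, from almost all initial conditions. We give a short proof that uses no invariant manifold theory. In the plane it establishes the full theorem and removes its gain condition. In three dimensions, safety and boundedness also hold in full, but we show by an explicit example that the convergence claim is false as stated. The same proof recovers that claim, for nonzero gravity, if the velocity gain is at least the friction bound. It also does so under the original gain condition if the linearized friction is symmetric and positive semidefinite.

## 1 Introduction

Feedback motion planning encodes a goal and a set of obstacles in a potential, whose gradient then guides the robot. The navigation functions of Koditschek and Rimon [1] achieve this from almost all initial conditions, and [2] transfers the guarantee to mechanical systems with known dynamics. Unknown drift is allowed in [3], where convergence to the critical points of the potential is shown. More recent designs for double integrators appear in [4, 5].

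Verginis and Dimarogonas [6] treat a robot whose mass and friction are both unknown (see also [7, Sec. 4.2]). Their main result, [6, Th. 1], asserts collision avoidance, boundedness and almost global convergence in dimensions two and three. It requires a sufficiently small range of influence $\tau$ for the obstacles, and a gain $k_\phi>\alpha/2$, where $\alpha$ bounds the friction. Most of its proof concerns the undesired equilibria. That part uses the determinant of the Hessian, a second restriction on $\tau$, a block inversion for the determinant of the closed-loop Jacobian, a center manifold reduction and the stable manifold theorem. We know of no other proof and of no correction.

In this paper, one energy inequality gives safety and convergence to an equilibrium. The same inequality, or a sign change of a $2\times2$ determinant in the plane, shows that the undesired equilibria are linearly unstable. Fubini's theorem then shows that they attract a set of measure zero. The results are as follows.

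- In the plane, [6, Th. 1] holds at full strength, for all positive gains and an explicit range of $\tau$.
- In three dimensions, safety and boundedness hold in the same generality, but almost global convergence **is false under the hypotheses of [6]**. An open set of initial conditions can converge to a saddle point, however small $\tau$ is.
- Almost global convergence in three dimensions therefore needs an extra hypothesis. For nonzero gravity, we prove it for every admissible friction term when the velocity gain satisfies $k_v\ge\alpha$. We also prove it under the gain condition of [6] alone when the linearized friction is symmetric and positive semidefinite.

Several ingredients have earlier sources. Our Lyapunov function modifies that of [6], with a shift of the adaptive gain familiar from high-gain adaptive control [8]. The two instability arguments adapt the classical ones of Thomson (Kelvin), Tait and Chetaev [9]. The measure-zero argument combines the cone condition of hyperbolic dynamics, written with a quadratic form as in [10], with the countable covering used in [11]. The counterexample is a form of gyroscopic stabilization with indefinite damping, a phenomenon studied for linear systems in [12].

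Sections 2 and 3 fix the notation and the problem. Section 4 contains the proof, Section 5 the counterexample, and Section 6 some closing comments.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $I$ for the identity, and $\preceq,\prec$ for the usual order on symmetric matrices. A *null* set has Lebesgue measure zero. A matrix is *Hurwitz* if all its eigenvalues have negative real part. An equilibrium is *linearly unstable* if its Jacobian has an eigenvalue with positive real part. The initial time is $0$.

We use two textbook facts [13]. *Barbalat's lemma* states that a uniformly continuous, integrable function on $[0,\infty)$ tends to zero. *Lyapunov's theorem* states that, for Hurwitz $A$, the equation $PA+A^\top P=-I$ has a solution $P\succ0$.

## 3 Problem Statement

The setting is that of [6]. The position $x\in\mathbb R^n$, $n\in\{2,3\}$, of a spherical robot obeys

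$$\dot x=v,\qquad m\dot v+f(x,v)+mg=u. \tag{1}$$

Here $u$ is the input and $g\in\mathbb R^n$ is the constant gravity vector. The mass $m>0$ and the friction term $f$ are unknown.

**Assumption 1.** The function $f$ is $C^1$, and $\|f(x,v)\|\le\alpha\|v\|$ for some constant $\alpha\ge0$ and all $x,v$.

This is weaker than the assumption in [6], where $f$ is analytic. It gives $f(x,0)=0$, and the *linearized friction* $D(x):=\frac{\partial f}{\partial v}(x,0)$ satisfies $\|D(x)\|\le\alpha$.

After the robot radius is absorbed into the other radii, the free space is the sphere world

$$\mathcal F:=\{x\in\mathbb R^n: d_j(x)>0,\ j=0,\dots,M\},$$

where $d_0(x):=\bar r_{\mathcal W}^2-\|x\|^2$ and $d_j(x):=\|x-c_j\|^2-\bar r_{o_j}^2$ for $j\ge1$.

**Assumption 2.** For some $\bar r>0$, we have $\bar r_{\mathcal W}-\|c_j\|>\bar r_{o_j}+2\bar r$ for all $j\ge1$, and $\|c_i-c_j\|>\bar r_{o_i}+\bar r_{o_j}+2\bar r$ for all distinct $i,j\ge1$.

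**Problem 1.** Given a goal $x_{\rm d}\in\mathcal F$, keep $x(t)$ in $\mathcal F$ for all $t\ge0$ and achieve $(x(t),v(t))\to(x_{\rm d},0)$.

## 4 Main Results

We first recall the potential of [6]. Throughout, we fix

$$0<\tau<\min\{\bar r^2,d_0(x_{\rm d}),\dots,d_M(x_{\rm d})\}. \tag{2}$$

**Definition 1.** A *2nd-order navigation function* is

$$\phi(x):=k_1\|x-x_{\rm d}\|^2+k_2\sum_{j=0}^M\beta(d_j(x)),$$

where $k_1,k_2>0$ and $\beta:(0,\infty)\to[0,\infty)$ is a $C^2$ function such that:

1. $\beta$ decreases on $(0,\tau]$, is constant on $[\tau,\infty)$, and tends to $\infty$ at $0$;
2. $z^{3/2}\beta''(z)$ is nonnegative and decreasing on $(0,\tau)$.

These are Properties 1 and 4 of [6, Def. 1], and we do not need the other two. An example is $\beta(z)=\max\{1/z-1/\tau,0\}^3$. The sublevel sets of $\phi$ are compact subsets of $\mathcal F$.

**Proposition 1.** *At each $x\in\mathcal F$, at most one index satisfies $d_j(x)\le\tau$. At a critical point $x\ne x_{\rm d}$ of $\phi$ there is such an index, and $j\geq 1$. The Hessian at this point has a positive eigenvalue along $x-c_j$, and the negative eigenvalue $-2k_1\|x_{\rm d}-c_j\|/\|x-c_j\|$ on $(x-c_j)^\perp$. All critical points are isolated.*

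**Proof.** A point of $\mathcal F$ with $d_j\le\tau$ lies within $\sqrt\tau<\bar r$ of the sphere $\{d_j=0\}$. These spheres are more than $2\bar r$ apart, which gives the first claim.

At a critical point $x\neq x_{\rm d}$ some barrier term has nonzero gradient, so $z:=d_j(x)<\tau<d_j(x_{\rm d})$ for exactly one $j$. If $j=0$, then $(k_1-k_2\beta'(z))x=k_1x_{\rm d}$. This gives $\|x\|\le\|x_{\rm d}\|$, contrary to $z<d_0(x_{\rm d})$. Hence $j\ge1$ and

$$h\,(x-c_j)=k_1(x_{\rm d}-c_j),\qquad h:=k_1+k_2\beta'(z)\le k_1 .$$

Thus $|h|=k_1\|x_{\rm d}-c_j\|/\|x-c_j\|>k_1$, which forces $h<0$. The Hessian is

$$2hI+4k_2\beta''(z)(x-c_j)(x-c_j)^\top,$$

so its eigenvalue on $(x-c_j)^\perp$ is $2h$. By Property 2,

$$-\beta'(z)=\int_z^\tau\beta''(\theta)\,d\theta\le z^{3/2}\beta''(z)\int_z^\infty \theta^{-3/2}d\theta=2z\beta''(z).$$

Since $z\le\|x-c_j\|^2$, the remaining eigenvalue is at least $2k_1$. The Hessian at $x_{\rm d}$ is $2k_1I$, so every critical point is non-degenerate and hence isolated. ∎

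The next proposition replaces the invariant manifold theory. It allows equilibria that are neither hyperbolic nor isolated.

**Proposition 2.** *Let $G$ be a $C^1$ vector field on an open subset of $\mathbb R^\ell$. The initial conditions whose solutions converge to a linearly unstable equilibrium form a null set.*

**Proof.** Let $s^\star$ be such an equilibrium. Choose $\gamma>0$ so that $B:=G'(s^\star)-\gamma I$ has no eigenvalue on the imaginary axis and at least one to its right. Apply Lyapunov's theorem to $-B$ on the unstable subspace of $B$ and to $B$ on the stable subspace, and subtract the second quadratic form from the first. This gives a symmetric $P$ with $PB+B^\top P\succ0$, and a vector $\nu$ with $\nu^\top P\nu>0$. The matrix inequality remains true for $G'(s)-\gamma I$, for all $s$ in a closed ball $\mathcal B$ centered at $s^\star$.

Let $T$ be the closed set of points whose forward solutions stay in $\mathcal B$. The difference $\delta=s_1-s_2$ of two such solutions satisfies $\dot\delta=\int_0^1G'(s_2+\theta\delta)\,d\theta\;\delta$, and hence

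$$\tfrac{d}{dt}\,\delta^\top P\delta\ge2\gamma\,\delta^\top P\delta .$$

Since $\delta$ is bounded, $\delta(0)^\top P\delta(0)\le0$. Therefore each line parallel to $\nu$ meets $T$ at most once, and $T$ is null by Fubini's theorem.

By Lindelöf's theorem, the interiors of countably many such balls cover all linearly unstable equilibria. A solution converging to one of these equilibria lies in one of the corresponding sets $T$ at some integer time $k$. The time-$k$ map is a $C^1$ diffeomorphism between open sets, so the preimage of $T$ is null. The countable union of these preimages is null as well. ∎

We now turn to the controller of [6]. With $v_{\rm d}:=-\nabla\phi(x)$ and $e:=v-v_{\rm d}$, it reads

$$\begin{aligned}
u&=-k_\phi\nabla\phi(x)+\hat m(\dot v_{\rm d}+g)-\big(k_v+\tfrac32\hat\alpha\big)e,\\
\dot{\hat m}&=-k_me^\top(\dot v_{\rm d}+g),\qquad \dot{\hat\alpha}=k_\alpha\|e\|^2 .
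\end{aligned}\tag{3}$$

**Theorem 1.** *Let Assumptions 1 and 2 and condition (2) hold, and let $k_\phi,k_v,k_m,k_\alpha>0$.*

*(i) From every initial value of $(x,v,\hat m,\hat\alpha)$ in $\mathcal F\times\mathbb R^{n+1}\times\mathbb R_{\ge0}$, the system (1), (3) has a unique solution, defined for all $t\ge0$. It satisfies $x(t)\in\mathcal F$, all closed-loop signals are bounded, and $(x,v)\to(x^\star,0)$ for a critical point $x^\star$ of $\phi$. If $g\ne0$, then $\hat m\to m$.*

*(ii) In each of the following cases, $x^\star=x_{\rm d}$ for almost all initial conditions:*

- *(a) $n=2$;*
- *(b) $n=3$, $g\ne0$, and at every critical point $x\neq x_{\rm d}$ one can write*

$$D(x)=D_0+D_1,\qquad D_0=D_0^\top,\quad 0\preceq D_0\prec4k_\phi I,\quad\|D_1\|\le k_v; \tag{4}$$

- *(c) $n=3$, $g=0$, and $D(x)$ is symmetric at every critical point $x\neq x_{\rm d}$.*

Condition (4) holds for every $f$ of Assumption 1 when $k_v\ge\alpha$, with $D_0=0$. If $k_\phi>\alpha/2$, as in [6], it holds for every $k_v$ when $D(x)$ is symmetric and positive semidefinite, with $D_1=0$.

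**Proof.** Put $p:=\nabla\phi(x)$, $\tilde m:=\hat m-m$ and $K:=k_v+\frac32\hat\alpha$. Passing to the state $s:=(x,e,\tilde m,K)\in\mathcal F\times\mathbb R^{n+2}$ is a $C^1$ diffeomorphism, so it preserves null sets. With $v=e-p$ and $w:=g-\dot p=g-\nabla^2\phi(x)v$, the closed loop $\dot s=G(s)$ is

$$\dot x=v,\qquad m\dot e=-k_\phi p-Ke-f+\tilde mw,\qquad\dot{\tilde m}=-k_me^\top w,\qquad\dot K=\tfrac32k_\alpha\|e\|^2. \tag{5}$$

The field $G$ is continuous, so solutions exist locally. Their uniqueness is shown in Step 3.

*Step 1: every solution converges.* For a constant $c\ge0$, let

$$E_c:=(k_\phi+c)\phi+\frac m2\|e\|^2+\frac{\tilde m^2}{2k_m}.$$

The terms in $w$ cancel on differentiation, leaving

$$\dot E_c=-k_\phi\|p\|^2-K\|e\|^2+c\,p^\top v-e^\top f.$$

Since $e=v+p$, we have $\|e\|^2-\|e\|\|v\|-p^\top v=\frac12(\|e\|-\|v\|)^2+\frac12\|p\|^2\ge0$. Therefore

$$\dot E_c\le-k_\phi\|p\|^2-(K-c)\|e\|^2-c\|e\|\|v\|-e^\top f. \tag{6}$$

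For $c=\alpha$, the last two terms have a nonpositive sum. Hence $V:=E_\alpha+(K-\alpha-1)^2/(3k_\alpha)$ satisfies

$$\dot V\le-k_\phi\|p\|^2-\|e\|^2 .$$

The sublevel sets of $V$ are compact subsets of $\mathcal F\times\mathbb R^{n+2}$. So solutions are global and collision-free, and $s$, $\dot s$, $p$, $\dot p$ and $u$ are bounded. Barbalat's lemma gives $p,e\to0$, and thus $v\to0$.

The limit set of $x(t)$ is connected and consists of critical points, so it is a single point $x^\star$. The gain $K$ increases to a limit $K^\star\ge k_v$. Since $V$ converges, so does $\tilde m^2$, and by continuity $\tilde m$ has a limit $\tilde m^\star$. The limit $s^\star=(x^\star,0,\tilde m^\star,K^\star)$ of a solution must be an equilibrium, which gives $\tilde m^\star g=0$.

*Step 2: if $x^\star\ne x_{\rm d}$, then $s^\star$ is linearly unstable.* Write $H:=\nabla^2\phi(x^\star)$ and $D:=D(x^\star)$. The field $G$ is differentiable at $s^\star$, because the continuous factor $\nabla^2\phi(x)$ multiplies $v$, which vanishes there. The variable $K$ decouples from the linearization. With $\xi:=x-x^\star$ and $\mu:=\tilde m-\tilde m^\star$, what remains is

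$$\dot\xi=e-H\xi,\qquad m\dot e=-k_\phi H\xi-K^\star e-(D+\tilde m^\star H)\dot\xi+\mu g,\qquad\dot\mu=-k_me^\top g. \tag{7}$$

*Cases (a) and (c).* We look for an eigenvalue $\lambda>0$. The first and last equations give $e=(\lambda I+H)\xi$ and $\mu=-k_mg^\top e/\lambda$. The middle one then becomes $L(\lambda)\xi=0$, where

$$\begin{aligned}
L(\lambda)&:=\lambda I+H+\lambda N(\lambda)^{-1}(D+\tilde m^\star H-k_\phi I),\\
N(\lambda)&:=(m\lambda+K^\star+k_\phi)I+k_mgg^\top/\lambda .
\end{aligned}$$

Since $\|N(\lambda)^{-1}\|\le1/(m\lambda+k_\phi)$, we have $L(\lambda)\to H$ as $\lambda\to0^+$ and $L(\lambda)/\lambda\to I$ as $\lambda\to\infty$. In case (a), Proposition 1 gives $\det H<0$, so $\det L(\lambda)$ changes sign. In case (c), $L(\lambda)$ is symmetric and its least eigenvalue changes sign. In both cases $L(\lambda)$ is singular for some $\lambda>0$, as required.

*Case (b).* Here $\tilde m^\star=0$. Thus (7) has the form of the first three equations of (5), with $\phi$, $f$, $w$, $K$ replaced by $\frac12\xi^\top H\xi$, $Dv$, $g$, $K^\star$, where now $p=H\xi$ and $v=\dot\xi$. So (6), with $c=k_v$, applies to

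$$Q:=\frac{k_\phi+k_v}{2}\,\xi^\top H\xi+\frac m2\|e\|^2+\frac{\mu^2}{2k_m}.$$

Using $K^\star\ge k_v\ge\|D_1\|$ and completing the square, we obtain

$$\dot Q\le-k_\phi\|p\|^2-(v+p)^\top D_0v\le-p^\top\big(k_\phi I-\tfrac14D_0\big)p,$$

and the last matrix is positive definite.

An eigenvalue on the imaginary axis would give a nonzero periodic or constant solution of (7). Along it $Q$ would be constant, so $H\xi\equiv0$. Then $\xi\equiv0$, $e\equiv0$ and $\mu g\equiv0$ in turn, a contradiction. The system is not Hurwitz either: $Q$ takes negative values by Proposition 1, and a solution starting with $Q<0$ cannot tend to zero. Hence some eigenvalue has positive real part.

*Step 3: conclusion.* If $\beta$ is $C^3$, then $G$ is $C^1$. Solutions are then unique, and (ii) follows from Step 2 and Proposition 2.

If $\beta$ is only $C^2$, we first remove $\beta''$ by a change of variables. Let $y:=(e,\tilde m)$, and define the matrix $S(w)$, linear in $w$, by $S(w)y:=(\tilde mw/m,\,-k_me^\top w)$. Let $q:=p-2k_1(x-x_{\rm d})$. By Proposition 1, locally $q=\sigma\nabla d_j$ for a single $j$, where $\sigma:=k_2\beta'(d_j(x))$ is $C^1$. With $R:=\exp S(q)=\exp\big(\sigma S(\nabla d_j)\big)$, we have

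$$\dot y=-\dot\sigma\,S(\nabla d_j)y+\cdots,\qquad\dot R=\dot\sigma\,RS(\nabla d_j)+\cdots,$$

where the omitted terms are $C^1$ functions of $s$. The terms in $\dot\sigma$ cancel in $\frac d{dt}(Ry)$. So the $C^1$ diffeomorphism $\Psi(s):=(x,Ry,K)$ carries $G$ to a $C^1$ field $\bar G$. Since $\bar G(\Psi(s))=\Psi'(s)G(s)$ and $G(s^\star)=0$, the Jacobians $\bar G'(\Psi(s^\star))$ and $G'(s^\star)$ are similar. The preceding paragraph now applies to $\bar G$. ∎

**Remark 1.** The condition $k_\phi>\alpha/2$ plays no role in (i) or in the planar case. A designer who can meet it can also meet $k_v\ge\alpha$ with no further knowledge of $f$, by taking $k_v\ge2k_\phi$. The sphere-world simulations of [6] use $k_v=20$ and $\alpha=10$, and so satisfy $k_v\ge\alpha$.

## 5 A Counterexample in Three Dimensions

This section shows that (4) cannot be deleted from case (b). Take $n=3$, $\bar r_{\mathcal W}=4$, a single obstacle with $c_1=0$ and $\bar r_{o_1}=1$, and the goal $x_{\rm d}=(0,0,-2)$. Let

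$$m=1,\qquad g=(1,0,0),\qquad f(x,v)=Dv,\qquad D=\begin{bmatrix}-9&10&0\\-16&10&0\\0&0&0\end{bmatrix},$$

and choose the gains $k_1=\frac14$, $k_\phi=19$, $k_v=1$, $k_m=5$.

The function $f$ is analytic and $\|D\|\le\sqrt{537}<24$. So Assumption 1 holds with $\alpha=24$, and $k_\phi>\alpha/2$. Assumption 2 holds with $\bar r=1$, and (2) reads $0<\tau<1$. These data thus meet the hypotheses of [6, Th. 1].

**Theorem 2.** *For these data there is $\tau_0>0$ with the following property. For every $\tau\in(0,\tau_0)$, every $\beta$ as in Definition 1 and all $k_2,k_\alpha>0$, there is a nonempty open set of initial conditions, with $\hat\alpha(0)>0$, from which $x(t)$ converges to a point $x^\star\ne x_{\rm d}$.*

**Proof.** Consider $\phi$ on the segment $(0,0,\rho)$, $1<\rho\le\sqrt{1+\tau}$. It tends to infinity at the left end and has positive derivative at the right end, so it has an interior minimizer $x^\star=(0,0,\rho^\star)$. On this segment $\nabla\phi$ is parallel to the third axis, so $x^\star$ is a critical point. By Proposition 1, $H=\operatorname{diag}(-1/\rho^\star,-1/\rho^\star,b)$ with $b>0$.

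At the equilibrium with $x=x^\star$, $v=0$, $\hat m=1$ and $\hat\alpha=0$, the system (7) reads

$$\ddot\xi+(H+I+D)\dot\xi+20H\xi=\mu g,\qquad\dot\mu=-5g^\top(\dot\xi+H\xi).$$

The third coordinate decouples as $\ddot\xi_3+(b+1)\dot\xi_3+20b\xi_3=0$, which is Hurwitz for every $b>0$. The remaining five-dimensional system depends only on $\rho^\star$, and does so continuously. At $\rho^\star=1$ its characteristic polynomial is

$$\det\begin{bmatrix}\lambda^2-9\lambda-20&10\lambda&-1\\-16\lambda&\lambda^2+10\lambda-20&0\\5\lambda-5&0&\lambda\end{bmatrix}=\lambda^5+\lambda^4+35\lambda^3+25\lambda^2+250\lambda+100 .$$

The first column of its Routh array is $1,1,10,10,50,100$, so all its roots have negative real part. Since $1<\rho^\star<\sqrt{1+\tau}$, the matrix $A$ of (7) is Hurwitz for all $\tau$ below some $\tau_0\in(0,1)$, which does not depend on $\beta$, $k_2$ or $k_\alpha$.

Now let $\zeta:=(x-x^\star,e,\tilde m)$. By (5), $\dot\zeta=A\zeta+o(\|\zeta\|)$ as $(\zeta,\hat\alpha)\to0$. Choose $P\succ0$ with $PA+A^\top P=-3I$, and put $W:=\zeta^\top P\zeta+\hat\alpha/k_\alpha$. For small $\varepsilon>0$, on the nonempty open set $\mathcal U:=\{\hat\alpha>0,\ W<\varepsilon\}$ we have

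$$\dot W\le-2\|\zeta\|^2+\|e\|^2\le-\|\zeta\|^2 .$$

As $\hat\alpha$ is nondecreasing, solutions that start in $\mathcal U$ remain there, and $\|\zeta\|^2$ is integrable along them. Step 1 above shows that $\zeta$ converges, so its limit is zero. ∎

**Remark 2.** The step of [6] that fails infers an unstable eigenvalue of the Jacobian $A_s$ from a vector with $\bar\nu^\top A_s\bar\nu>0$. This is not valid for nonsymmetric matrices, as $\left[\begin{smallmatrix}-1&3\\0&-1\end{smallmatrix}\right]$ and the vector $(1,1)$ show. In the plane the conclusion survives because $H$ has an odd number of negative eigenvalues. In three dimensions it has two.

**Remark 3.** The force in the example supplies energy for some velocities. Assumption 1 permits this, and so does the friction model simulated in [6], whose coefficient changes sign with the position.

## 6 Conclusion and Future Work

We proved the navigation theorem of [6] by elementary means, in full for planar robots and under an added condition in three dimensions, where the original statement is false. Condition (4) is sufficient, and we do not claim that it is necessary. For $g\neq0$ and $k_\phi>\alpha/2$, the best constant $\kappa$ for which $k_v\ge\kappa\alpha$ guarantees almost global convergence lies between $1/24$ and $1$, and its value remains open. The star-world and multi-robot results of [6] rely on the same instability step, and their re-examination is left to future work.
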